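\documentclass{article}
\usepackage[letterpaper,textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\gG}{\mathcal{G}}

\title{A Short Proof of Expressivity for the Graph Unpooling Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the expressivity theorem of Guo, Zou and Lerman. The theorem says that their unpooling layer can produce any connected graph on $N$ nodes from a graph on $K$ nodes, whenever $\lceil N/2\rceil\le K\le N-1$. Our proof is a single induction that attaches one unpooled node at a time. It needs no auxiliary lemma, no parity argument and no list of edge patterns. It also verifies a constraint of the layer that the original proof leaves unchecked.
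\end{abstract}

\section{INTRODUCTION}

A generative model can build a graph by starting with a few nodes and repeatedly splitting them. The unpooling layer of \citet{guo2023} is a trainable version of this operation: it splits some nodes in two and then connects the resulting nodes by local rules.

These rules are restrictive, because they are designed to keep the graph connected. It is therefore not obvious that they can produce every connected graph. The main theorem of \citet{guo2023} states that they can, even from an input with only half as many nodes, rounded up. We prove this theorem in about half a page.

\subsection{Related Work}

\textbf{Graph unpooling.}
The only earlier proof that we know is the original one \citep[\S D]{guo2023}. It merges pairs of nodes at distance at most two and then reverses the merging, and we keep this idea. The reversal is their Lemma~D.1, which treats three kinds of edges and lists fifteen patterns for the third kind. The pairs come from their Lemma~D.2, an induction with three cases that iterates a four-step procedure on components of even and odd size. Their Lemma~D.3 handles odd $N$. \citet{bergmeister2024} also generate graphs by reversing a coarsening. Their model may keep or delete each candidate edge freely, so the restrictions that concern us do not arise there.

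\textbf{Matchings in squares of graphs.}
The nodes of a connected graph of even order can be partitioned into pairs at distance at most two. This is the content of Lemma~D.2 above, and it is a classical result \citep{chartrand1973,sumner1974}. Deleting two nearby nodes while preserving connectivity is a familiar way to prove such results; see \citet{sumner1974}. The version we use, which deletes a deepest leaf of a spanning tree with a sibling or with its parent, is folklore, and we claim no credit for it.

One could shorten the original proof by substituting the classical result for Lemma~D.2. This would leave the fifteen patterns in place. It would also leave a gap, since the layer cannot reverse every such pairing (see \S\ref{sec:bad}).

\subsection{This Work}

We construct the pairs and the choices of the layer in the same induction. Each new pair is attached to a construction that is already complete, and no earlier choice is revised. Compared with the original proof, with or without the classical result, this has the following benefits:
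\begin{itemize}
\item One rule builds all edges between the new pair and an earlier node or pair: start from the node with the most neighbors in the new pair. This replaces the fifteen patterns and the separate treatment of unsplit nodes.
\item The rule of the layer that preserves connectivity causes no conflicts, because each pair relies only on an earlier part of the graph.
\item All values of $K$ and both parities of $N$ are covered at once.
\end{itemize}

\subsection{Structure of the Rest of the Paper}

We recall the layer in \S\ref{sec:method}, state the results in \S\ref{sec:theory}, give two examples in \S\ref{sec:examples} and discuss the scope of the results in \S\ref{sec:conclusion}. The proofs are in \S\ref{sec:proofs}.

\section{METHODOLOGY}\label{sec:method}

We restate the steps of the layer that determine the output graph, numbered as in \citet[\S A]{guo2023}. Features affect only the probabilities of the choices below, so we omit them, as the original proof does.

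\textbf{Notation.}
Graphs are finite, simple and undirected, and are considered up to relabeling. The input graph is $\gG$ and the output graph is $\gG^o$.

\textbf{Step 1. Nodes.}
A set of input nodes is unpooled; this set may be prescribed by the hyperparameters. An unpooled node gives two output nodes, and any other node gives one. We identify each input node with the set of its output nodes, which we call a \emph{block}.

\textbf{Step 2a. Intra-links.}
For each block of size two, the layer chooses whether to join its two nodes.

\textbf{Step 2b. Designated neighbors.}
Each block of size two whose nodes were not joined \emph{designates} one of its neighbors in $\gG$.

\textbf{Step 2c. Inter-links.}
For each input edge $\{A,B\}$, the layer chooses nonempty sets $S\subseteq A$ and $T\subseteq B$ and joins every node of $S$ to every node of $T$. It must take $S=A$ if $A$ designates $B$, and $T=B$ if $B$ designates $A$.

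\textbf{Step 2d. Additional edges.}
For each input edge $\{A,B\}$ with $|A|=|B|=2$, the layer may add one edge $\{u,v\}$ such that
\begin{equation}\label{eq:extra}
u\in A,\qquad v\in B,\qquad \{u\}\ne S,\qquad \{v\}\ne T.
\end{equation}
Condition \eqref{eq:extra} expresses the three cases of the original definition. If $S$ and $T$ are singletons, the edge joins the two unused nodes. If exactly one of them is a singleton, the edge joins the unused node to either node of the other block. If neither is a singleton, all four edges are already present and nothing changes.

\textbf{Runs.}
A \emph{run} is an input graph together with a complete set of choices obeying these steps. The layer draws the choices in Steps 2a--2d with strictly positive probabilities, obtained from sigmoid and softmax outputs. Hence, given the input graph and the nodes to unpool, every run has positive probability, whatever the weights and features. As in \citet{guo2023}, a graph counts as an \emph{output} of the layer if some run produces it.

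\section{THEORETICAL GUARANTEES}\label{sec:theory}

The following statements are Theorem~3.2 and Corollary~3.3 of \citet{guo2023}. In the first we also record that the input is connected, which allows the theorem to be iterated.

\begin{theorem}\label{thm:main}
Let $\gG^o$ be a connected graph on $N$ nodes, and let $K$ be an integer with $\lceil N/2\rceil\le K\le N-1$. Then $\gG^o$ is an output of an unpooling layer applied to some connected graph on $K$ nodes.
\end{theorem}

\begin{corollary}\label{cor:main}
Every connected graph on $N\ge3$ nodes can be obtained from a graph on three nodes by $\lceil\log_2(N/3)\rceil$ successive unpooling layers.
\end{corollary}

\section{EXAMPLES}\label{sec:examples}

These examples motivate the argument and are not used in the proofs.

\subsection{A Pairing That Cannot Be Reversed}\label{sec:bad}

Take the path with edges $\{1,2\},\{2,3\},\{3,4\}$, and merge the pairs $A=\{1,3\}$ and $B=\{2,4\}$. Both pairs are at distance two, and the merged graph is a single edge. Neither pair may receive an intra-link, so in Step 2b each must designate the other. Step 2c then creates the unwanted edge $\{1,4\}$. Thus no run with these blocks produces the path.

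The construction in the proof of Lemma~D.1 of \citet{guo2023} does not check Step 2b, and it fails for this pairing. The theorem is unaffected: here the blocks $\{1,2\}$ and $\{3,4\}$ work. In our induction, two blocks never designate each other.

\subsection{A Run That Uses Every Step}

Take the graph with edges $\{1,2\},\{2,3\},\{2,4\},\{1,3\}$. Start with the block $A=\{1,2\}$ and its intra-link, and attach $B=\{3,4\}$. Since $B$ has no intra-link, it designates $A$. The node of $A$ with the most neighbors in $B$ is $2$, so we take $S=\{2\}$ and $T=B$. Step 2d supplies the remaining edge $\{1,3\}$.

\section{CONCLUSION AND LIMITATIONS}\label{sec:conclusion}

The expressivity of the unpooling layer follows from one induction, which removes two nodes at the bottom of a spanning tree and restores them as a block. Like the original theorem, the result concerns which graph structures are possible outputs. It does not address their features or how often a trained generator produces them.

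\appendix

\begin{center}
\textbf{\large SUPPLEMENTARY MATERIALS}
\end{center}

\section{PROOF OF THEOREMS}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We show by induction on $n\ge0$ that \emph{every connected graph $\gG^o$ with at least $2n$ nodes is produced by a run that unpools exactly $n$ nodes}. Here the empty graph counts as connected. For $n=0$, take $\gG^o$ itself as the input; Step 2c copies its edges. Now let $n\ge1$.

\textbf{Removing a pair.}
Root a spanning tree of $\gG^o$. Let $x$ be a deepest node and $z$ its parent. Let $y$ be another child of $z$ if there is one, and let $y=z$ otherwise. Put $B=\{x,y\}$. Since deepest nodes have no children, no node outside $B$ has its parent in $B$. Hence $\gG^o-B$ is connected, and by induction it is produced by a run that unpools $n-1$ nodes.

\textbf{Attaching its block.}
Keep all choices of this run, so that no old block designates $B$. Add $B$ as an input node, adjacent to those old blocks that have an edge to $B$ in $\gG^o$. If $x$ and $y$ are adjacent in $\gG^o$, join them in Step 2a. Otherwise $z$ is a common neighbor of $x$ and $y$, and in Step 2b we let $B$ designate the block containing $z$.

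\textbf{Restoring the edges.}
For each new input edge $\{A,B\}$, choose $a\in A$ with the most neighbors in $B$, and let $T$ be the set of these neighbors. Then $T\neq\emptyset$. If $B$ designates $A$, then $z\in A$ has two neighbors in $B$, so $T=B$. Thus Step 2c allows this $T$ with any nonempty $S\subseteq A$.

If all nodes of $A$ have the same neighbors in $B$, take $S=A$. Otherwise write $A=\{a,u\}$ and take $S=\{a\}$. The set of neighbors of $u$ in $B$ differs from $T$ and is no larger than $T$, so it is empty or a singleton $\{v\}\ne T$. In the latter case \eqref{eq:extra} holds, and we add $\{u,v\}$ in Step 2d. We have produced exactly the edges of $\gG^o$ between $A$ and $B$, which completes the induction.

To obtain the theorem, take $n=N-K\le N/2$. The input then has $N-n=K$ nodes. It is connected, because $\gG^o$ is connected and each of its edges lies within a block or joins adjacent blocks. \qed

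\subsection{Proof of Corollary~\ref{cor:main}}

We use induction on $m=\lceil\log_2(N/3)\rceil$. If $m=0$, then $N=3$ and no layer is needed. If $m\ge1$, then $K=3\cdot2^{m-1}$ satisfies $K<N\le2K$. By Theorem~\ref{thm:main}, one layer produces the given graph from a connected graph on $K$ nodes. By induction, $m-1$ layers produce the latter from a graph on three nodes. \qed

\end{document}
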